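# How Far Does a Short Test Reach? A Sharp Horizon Law for Non-Exploding Affine Recurrent Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent circuit can be tested on short windows, each started from a state supplied by the original model. We determine what such a test guarantees once the circuit runs on its own state. Let the circuit have $k$ units, token-dependent affine updates, an affine readout, and no exponential growth. The original model is arbitrary. If the output error is at most $\delta$ on every window of length $W\ge k$, then the error up to time $T\ge W$ is at most $(CT/W)^k\delta$, where $C$ is a universal constant. The guaranteed horizon at tolerance $\varepsilon\ge\delta$ is therefore of order $W(\varepsilon/\delta)^{1/k}$. This is optimal up to a universal factor, and windows shorter than $k$ give no such guarantee. The law holds for worst-case error over unrestricted tokens and for $p$th moments, $p\ge1$, under i.i.d. tokens. If an invariant subspace fades at rate $\gamma<1$ and $W$ exceeds a constant times $k/(1-\gamma)$, the exponent drops to the codimension of that subspace. The main tool extends Turán's inequality for exponential sums to products of noncommuting matrices, with the optimal exponent and the optimal minimum test length.

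## 1 Introduction

A test that restarts a circuit from the model's state can hide mistakes. An error may enter a hidden unit, stay invisible for the rest of the window, and be erased by the next restart. In persistent execution, with no restarts, the same error survives and may later reach the output.

Anonymous (2027) documents the gap between the two evaluations: five of six circuits selected by a refreshed test at tolerance 0.1 fail persistent evaluation. That paper certifies individual affine model–circuit pairs, using contracting error dynamics or protocol resets. It does not relate the two errors quantitatively. We ask for that relation: *if a circuit passes a refreshed test, for how long must it remain faithful without refreshing?*

Standard compounding-error bounds do not answer this question. They start from a small error in the whole state and propagate it with a Lipschitz constant (Venkatraman et al., 2015). A faithfulness test measures only outputs. Converting output error to state error introduces an observability condition number, which can be arbitrarily large.

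We show that the answer needs no condition number and no bound on the size of the weights. Our results concern circuits that are affine in their state and whose matrix products do not grow exponentially. Tokens are unrestricted or i.i.d., except in one corollary on protocols.

**First**, we prove a horizon law (Theorem 3). For a $k$-unit circuit tested on all windows of length $W\ge k$, persistent error exceeds refreshed error by a factor of at most $(CT/W)^k$. The model being explained may be nonlinear and of any size. A one-token example matches the exponent, the threshold $W=k$, and the resulting horizon up to a universal factor.

**Second**, we prove the inequality behind this law, a noncommutative form of Turán's lemma (Theorem 2). An $n$-state weighted automaton that vanishes on words shorter than $n$ vanishes everywhere. We show that a non-exploding automaton that is merely small on those words can grow only polynomially from that level. This also gives a length-generalization bound for affine recurrences with the optimal exponent.

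**Third**, we separate retained memory from fading state (Theorem 5). Once the window is long enough, a fading invariant subspace contributes to neither the exponent nor the constant.

## 2 What is being tested?

Tokens $a_1,a_2,\dots$ come from an arbitrary set, so a token may include a continuous input. The circuit is

$$z_t=M_{a_t}z_{t-1}+c_{a_t},\qquad \widehat y_t=Jz_t+c,\qquad z_t\in\mathbb R^k, \tag{1}$$

where $k\ge1$ and the family $(M_a)$ is bounded. Write $M_{s:t}=M_{a_t}\cdots M_{a_{s+1}}$, with $M_{s:s}=I$. We use $|\cdot|$ for fixed vector norms and the induced operator norms.

The *model* assigns to each history $a_1\dots a_t$ an output $y_t$ and a supplied circuit state $\varphi_t\in\mathbb R^k$. We assume nothing else about it. For a coordinate mask, $\varphi_t$ consists of the model's retained coordinates.

For a function $X$ of the token sequence, $\|X\|_p$ has one of two meanings, fixed throughout.

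- **Worst case, $p=\infty$:** the supremum of $|X|$ over all token sequences.
- **Moment, $1\le p<\infty$:** $(\mathbb E|X|^p)^{1/p}$ for i.i.d. tokens, with all maps measurable.

Let $z^{(s)}_t$ and $\widehat y^{(s)}_t$ denote the run of (1) started at time $s$ from $\varphi_s$. The *persistent risk* and the *refreshed error* are

$$\mathcal R_T=\max_{0\le t\le T}\big\|y_t-\widehat y^{(0)}_t\big\|_p,\qquad \delta_W=\sup_{s\ge0}\Big\|\max_{0\le i\le W}\big|y_{s+i}-\widehat y^{(s)}_{s+i}\big|\Big\|_p. \tag{2}$$

Following Anonymous (2027), put $\mathcal R_\infty=\sup_T\mathcal R_T$ and define the validity horizon $H_\varepsilon=\sup\{T:\mathcal R_T\le\varepsilon\}$. A set of initial states is handled by applying the results to each one.

The *growth rate* of the family is

$$\rho=\lim_{t\to\infty}\|M_{0:t}\|_p^{1/t}. \tag{3}$$

For $p=\infty$ this is the joint spectral radius. We call the family *non-exploding* if $\rho\le1$. This allows latches, rotations, counters and polynomial growth. It holds for every coordinate mask of an affine model whose matrices are nonexpansive in a common $\ell_q$ norm.

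**Relation to extrapolation and product bounds.** Table 1 lists the closest results. The classical extrapolation theorems require one token or exactly zero error. Bounds on matrix products require control of one step in a norm on the whole state, which an output test does not supply.

Table 1: The closest earlier guarantees.

| Result | Setting | Relation to this paper |
|---|---|---|
| Turán's lemma (Turán, 1984; Nazarov, 1993) | Exponential sums, corresponding to a single matrix | Theorem 2 keeps the exponent and the singly exponential constant for noncommuting families. |
| Automaton equivalence (Schützenberger, 1961; Tzeng, 1992) | Exact agreement on short words | Theorem 2 allows approximate agreement at the same word length when $\rho\le1$. |
| Uniform product bounds (Bochi, 2003; Colbrook & Stepaniants, 2026) | Product norms in terms of the one-step norm and $\rho$ | Our hypothesis involves observed outputs only. A version of these bounds is one ingredient. |
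| Memory certificates (Anonymous, 2027) | A given affine pair with finite memory and contracting error | Those certificates cover all time for one instance. Theorem 3 is uniform over models and non-exploding affine circuits. |

## 3 Each unit costs one power of the horizon

The effect of a state discrepancy $x$ on later outputs is measured by

$$e_t(x)=\|JM_{0:t}x\|_p,\qquad S_L(x)=\Big\|\max_{0\le i<L}|JM_{0:i}x|\Big\|_p.$$

The first step removes the model from the problem.

**Lemma 1 (Overlapping windows).** *Let $b,L\ge1$ be integers with $b+L-1\le W$. Suppose $e_t(x)\le G(t)S_L(x)$ for all $t$ and $x$. Then*

$$\big\|y_t-\widehat y^{(0)}_t\big\|_p\le\delta_W\Big(1+2\sum_{1\le j\le t/b}G(t-jb)\Big). \tag{4}$$

It remains to find a function $G$ that does not depend on the weights.

**Theorem 2 (Noncommutative Turán inequality).** *Let $(M_a)$ be a bounded family of real $n\times n$ matrices with $\rho\le1$. For every $J$, every $x$, and all integers $T\ge L\ge n$,*

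$$e_T(x)\le C_0^{\,n}\Big(\frac TL\Big)^{n-1}\max_{0\le t<L}e_t(x),\qquad C_0=3\cdot10^4. \tag{5}$$

A single Jordan block gives $e_t=\binom t{n-1}$. For this sequence the ratio in (5) is at least $(T/L)^{n-1}$, and the maximum over $t<n-1$ is zero. Neither the exponent nor the condition $L\ge n$ can therefore be improved. Arbitrary switching costs at most a factor $C_0^n$ over the one-token case.

**Theorem 3 (Horizon law).** *Let the circuit (1) have $\rho\le1$, let the model be arbitrary, and put $C=6C_0$. For all $T\ge W\ge k$,*

$$\mathcal R_T\le\Big(\frac{CT}{W}\Big)^{k}\delta_W. \tag{6}$$

*In particular, if $\delta_W\le\delta\le\varepsilon$ and $\delta>0$, then*

$$H_\varepsilon\ge\frac{W}{2C}\Big(\frac{\varepsilon}{\delta}\Big)^{1/k}. \tag{7}$$

The absolute constant in (6) is what makes the prefactor in (7) independent of $k$.

**Why it works.** Two overlapping runs both agree with the model, so they agree with each other on every short continuation. Their state difference may be large, but its short-term effect on the output is small. Theorem 2 extends this to long continuations at the cost of $k-1$ powers of $T/W$. Summing over the omitted refreshes costs one more power.

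To prove Theorem 2, we use words shorter than $n$ to build a seminorm that dominates the output and grows by a factor of at most 36 per step. We then use $\rho\le1$ to replace exponential growth in that seminorm by polynomial growth. Both constructions are greedy. Both terminate because each stage produces a new linearly independent vector.

**A leaky relay.** Take one token, parameters $0<\eta<1$ and $\lambda>0$, and a source unit $x_0\equiv1$. Let the other units start at zero and obey

$$x_i^+=(1-\eta)x_i+\eta x_{i-1}\quad(1\le i\le k),\qquad y=\lambda x_k. \tag{8}$$

The circuit retains $x_1,\dots,x_k$ and sets the source to zero. All states lie in $[0,1]$, and the circuit has $\rho=1-\eta$.

**Proposition 4 (Sharpness).** *The relay has the following properties.*

1. *If $W<k$, then $\delta_W=0<\mathcal R_k$.*
2. *If $T\ge W\ge k$, then $\mathcal R_T/\delta_W\to\binom Tk/\binom Wk\ge(T/W)^k$ as $\eta\to0$.*
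3. *If $W\ge k$ and $0<\delta\le\varepsilon$, then some $\eta,\lambda$ give $\delta_W\le\delta$ and $H_\varepsilon\le9W(\varepsilon/\delta)^{1/k}$.*
4. *For all $W$, $\delta_W\le(e\eta W/k)^k\,\mathcal R_\infty$.*

Thus the horizon guaranteed by the test is $\Theta\big(W(\varepsilon/\delta)^{1/k}\big)$, with universal constants on both sides.

## 4 Fading units, protocols, and unrefreshed tests

Often only a few directions of a circuit hold information for long. With a sufficiently long window, only these directions count.

**Theorem 5 (Retained memory sets the exponent).** *There is a universal constant $C_1$ with the following property. Let the circuit (1) have $\rho\le1$. Suppose every $M_a$ preserves a nonzero subspace $F$ on which the growth rate is at most $\gamma<1$. Put $m=k-\dim F$. If $T\ge W\ge C_1k/(1-\gamma)$, then*

$$\mathcal R_T\le C_1\Big(\frac{C_1T}{W}\Big)^{m}\delta_W. \tag{9}$$

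For $m\ge1$, the guaranteed horizon is of order $W(\varepsilon/\delta)^{1/m}$. A relay with $m$ retained units, padded with units that are always zero, shows that this is optimal. For $m=0$, we get $\mathcal R_\infty\le C_1\delta_W$.

The window condition cannot in general be reduced by more than a constant factor. The relay has $m=0$ with $\gamma=1-\eta$, and Proposition 4(4) gives $\mathcal R_\infty\ge2^k\delta_W$ whenever $W\le k/(2e(1-\gamma))$.

A protocol limits the continuations that the test sees. Its control states can be counted as part of the circuit.

**Corollary 6 (Protocols).** *In the worst-case setting, restrict (2) to words read from the start of a graph with $\nu$ vertices. Suppose products along paths from reachable vertices have growth rate at most one. Then Theorem 3 holds with $k\nu$ in place of $k$.*

If the model is also affine, short runs from the initial state suffice. The model's dimension then enters the exponent.

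**Corollary 7 (Length generalization).** *Consider two recurrences of the form (1), of dimensions $n$ and $k$, each with bounded offsets and growth rate at most one. Let $\mathcal R_T$ be their output discrepancy from fixed initial states. For $T\ge L\ge n+k$,*

$$\mathcal R_T\le C_0^{\,n+k+1}(T/L)^{n+k}\,\mathcal R_L.$$

*The exponent is optimal, even for diagonal recurrences with one token.*

**Scope.** The transition matrices may depend on the current input in any bounded way, but they may not depend on the circuit's own state. Appendix A.5 proves three variants of Theorem 3.

- For even $W\ge2k$, it suffices to test two periodic refresh schedules offset by $W/2$.
- For a readout $J_{a_t}z_t$ with bounded $J_a$, inequality (6) holds for $W\ge k+1$ with $W-1$ in the denominator.
- For $\rho>1$, inequality (6) holds with an extra factor $\rho^T$.

## 5 What the hypotheses exclude

Proposition 4 shows that windows must be at least as long as the circuit is wide. Three other features of the setting are also needed.

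**Proposition 8 (Perfect tests followed by failure).** *Fix $W\ge2$. After any one of the following changes, there is a non-exploding circuit with at most two units, zero refreshed error, and $\mathcal R_{W+2}\ge1$.*

1. *Windows start only at multiples of $W$.*
2. *The readout may apply one ReLU.*
3. *Tokens are restricted by a protocol whose size may depend on $W$.*

The parity experiment of Anonymous (2027) refreshes every four steps and selects circuits with at least thirteen units at tolerance 0.1. Propositions 4(1) and 8(1) give two separate reasons why a test of that design has no weight-independent guarantee. They do not identify the cause of the particular failures observed there.

## 6 Discussion and limitations

A refreshed test does carry information about the persistent execution of a non-exploding affine circuit, provided its windows overlap and have length at least $k$. For a circuit with many slow units, that information is limited. Doubling the window at a fixed error doubles the guaranteed horizon, whereas obtaining the same gain from accuracy requires reducing the error by $2^k$. Proposition 4 shows that this trade-off belongs to the test itself.

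Our constants are large and have not been optimized. The quantity $\delta_W$ ranges over all histories, and we do not address the cost of computing it. The moment results require independent, identically distributed tokens. We do not claim that the exponent $k\nu$ for protocols is optimal. Circuits with state-dependent gates or nonlinear readouts need further assumptions, although the model they explain may have both.

## AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Proofs

### A.1 Seminorms and a dimension count

Inequalities between seminorms are pointwise. For a seminorm $N$ on $\mathbb R^n$, define the seminorm

$$(\mathcal TN)(x)=\|N(M_{a_1}x)\|_p.$$

The operator $\mathcal T$ is monotone, positively homogeneous and subadditive. By Tonelli's theorem, or by iterating suprema when $p=\infty$,

$$(\mathcal T^tN)(x)=\|N(M_{0:t}x)\|_p.$$

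In particular, $e_t=\mathcal T^tf$ for $f(x)=|Jx|$. The power $\mathcal T^h$ is the operator of the family whose tokens are blocks of length $h$. That family has growth rate $\rho^h$.

If $r>\rho$, the construction of Rota & Strang (1960) gives a norm

$$E=\sum_{t\ge0}r^{-t}\,\mathcal T^t|\cdot|\qquad\text{with}\qquad\mathcal TE\le rE. \tag{10}$$

**Lemma 9 (Counting witnesses).** *Let $g_1,\dots,g_d$ be seminorms on $\mathbb R^n$, and let $x_1,\dots,x_d$ satisfy $\mu_j:=g_j(x_j)>0$. Suppose*

$$g_i(x_j)\le\mu_j\quad(i>j),\qquad g_i(x_j)\le9^{-(j-i)}\mu_j\quad(i<j).$$

*Then $d\le n$.*

*Proof.* By Hahn–Banach, there are linear functionals $\psi_i$ with $|\psi_i|\le g_i$ and $\psi_i(x_i)=\mu_i$. The $d\times d$ matrix with entries $3^{j-i}\psi_i(x_j)/\mu_j$ has rank at most $n$. Its diagonal entries equal one, and its other entries have modulus at most $3^{-|i-j|}$. Each off-diagonal row sum is therefore less than $2\sum_{l\ge1}3^{-l}=1$. The matrix is strictly diagonally dominant, hence invertible. □

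### A.2 A seminorm built from short words

**Lemma 10.** *Suppose some norm $E$ on $\mathbb R^n$ satisfies $\mathcal TE\le E$. For every seminorm $f$ there is a seminorm $N$ with*

$$f\le N\le2^n\max_{0\le t<n}\mathcal T^tf,\qquad\mathcal TN\le36N.$$

*Proof.* At each stage we advance by one step and keep only what the earlier stages do not control. Set $g_0=f$ and $P_0=0$. For $j\ge0$, define

$$\beta_j=\max_{E(x)=1}\big(g_j(x)-P_j(x)\big)_+,\qquad f_j(x)=\inf_{x=u+v}\big[g_j(u)+P_j(u)+\beta_jE(v)\big],$$

$$g_{j+1}=\mathcal Tf_j,\qquad P_{j+1}=9(P_j+f_j).$$

The functions $f_j,g_j,P_j$ are seminorms, and

$$f_j\le\beta_jE,\qquad f_j\le g_j+P_j,\qquad g_j\le f_j+P_j. \tag{11}$$

The first two inequalities follow by taking $u=0$ and $v=0$. For the third, let $x=u+v$ and use $g_j\le P_j+\beta_jE$:

$$g_j(x)\le g_j(u)+P_j(v)+\beta_jE(v)\le g_j(u)+P_j(u)+\beta_jE(v)+P_j(x).$$

*Termination.* We have $g_{j+1}\le\beta_j\mathcal TE\le\beta_jE$, so $\beta_{j+1}\le\beta_j$. Suppose $\beta_n>0$. For $0\le j\le n$, choose $x_j$ with $E(x_j)=1$ and

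$$\mu_j:=g_j(x_j)=P_j(x_j)+\beta_j>0.$$

For $i>j$, we have $g_i(x_j)\le\beta_{i-1}\le\beta_j\le\mu_j$. For $i<j$, (11) gives $g_i\le P_{i+1}/9\le9^{-(j-i)}P_j$, so $g_i(x_j)\le9^{-(j-i)}\mu_j$. These $n+1$ witnesses contradict Lemma 9. Hence $\beta_n=0$ and $f_n=0$.

*Growth.* Put

$$Q_j=P_j+f_j=\sum_{i\le j}9^{j-i}f_i,\qquad N=\sum_{j<n}18^{-j}f_j.$$

By (11), $f\le f_0\le N$ and $\mathcal Tf_{j-1}=g_j\le Q_j$. Since $f_n=0$,

$$\mathcal TN\le18\sum_{j=1}^n18^{-j}Q_j\le18\sum_{i=0}^{n}18^{-i}f_i\sum_{l\ge0}2^{-l}=36N.$$

*Size.* By (11), $Q_0\le f$ and

$$Q_{j+1}\le2P_{j+1}+g_{j+1}\le18Q_j+\mathcal TQ_j.$$

Induction and subadditivity give

$$Q_j\le\sum_{t\le j}\binom jt18^{j-t}\,\mathcal T^tf\le19^j\max_{t\le j}\mathcal T^tf.$$

Finally, $f_j\le Q_j$ and $\sum_{j<n}(19/18)^j\le2^n$. □

### A.3 Transient growth in an arbitrary seminorm

The next lemma is a version of the uniform product bound conjectured by Epperlein & Wirth (2025) and established by Colbrook & Stepaniants (2026). We prove it in full because we need arbitrary seminorms, moments, and a singly exponential constant.

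**Lemma 11.** *Let $N$ be a seminorm on $\mathbb R^n$, $n\ge1$, with $\mathcal TN\le\Lambda N$. Suppose $\rho\le r<\Lambda$. For $0<u\le1$ and $t\ge0$,*

$$\mathcal T^tN\le72^n\,u^{1-n}\big(r+u(\Lambda-r)\big)^t\,N.$$

*Proof.* Assume $N\ne0$. By continuity in $r$, we may assume $r>\rho$. Take $E$ from (10). For $\tau>0$, define the seminorm

$$K_\tau(x)=\min_{x=y+z}\big[N(y)+\tau E(z)\big].$$

Call a minimizing $y$ a *$\tau$-part* of $x$. Every $\tau$-part satisfies

$$K_\tau(y)=N(y),\qquad K_\sigma(y)\le2K_\sigma(x)\quad\text{for all }\sigma>0. \tag{12}$$

The equality follows from $K_\tau\le N$ and $N(y)+\tau E(z)=K_\tau(x)\le K_\tau(y)+\tau E(z)$. For $\sigma\ge\tau$, we have $K_\sigma(y)\le N(y)\le K_\tau(x)\le K_\sigma(x)$. For $\sigma<\tau$, we have $K_\sigma(y)\le K_\sigma(x)+\sigma E(z)$ and $\sigma E(z)\le(\sigma/\tau)K_\tau(x)\le K_\sigma(x)$.

*Choosing scales.* Given $\tau_1,\dots,\tau_{j-1}$, put

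$$P_j=\sum_{i<j}36^{j-i}K_{\tau_i},$$

so that $P_1=0$. Stop if $N\le P_j$. Otherwise call $\tau$ *good* if every $x$ has a $\tau$-part $y$ with $N(y)\le P_j(x)$.

All small $\tau$ are good. Indeed, for small $\tau$ we have $\tau\operatorname{dist}_E(y,\ker N)\le N(y)$ for every $y$. Moving $y$ to a nearest point of $\ker N$ then does not increase the cost, so some $\tau$-part has $N(y)=0$.

No large $\tau$ is good. Once $N(z)<\tau E(z)$ for all $z\ne0$, the only $\tau$-part of $x$ is $x$ itself, and $N\not\le P_j$.

We may therefore choose a good $\tau_j$ such that $2\tau_j$ is not good. There is then a vector $x_j$ with a $2\tau_j$-part $y_j$ satisfying $N(y_j)>P_j(x_j)$.

*Termination.* Put $g_j=K_{2\tau_j}$. By (12), $g_j(y_j)=N(y_j)>0$. Also $g_i(y_j)\le N(y_j)$ for every $i$. For $i<j$,

$$g_i(y_j)\le2K_{2\tau_i}(x_j)\le4K_{\tau_i}(x_j)\le4\cdot36^{-(j-i)}P_j(x_j)\le9^{-(j-i)}N(y_j).$$

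By Lemma 9, the process stops after $d\le n$ scales have been chosen. At that point $N\le P_{d+1}$.

*A triangular recursion.* Given $x$, let $y$ be the part supplied by the goodness of $\tau_j$, and put $z=x-y$. Since $K_{\tau_j}\le N$ and $K_{\tau_j}\le\tau_jE$,

$$\mathcal TK_{\tau_j}(x)\le\Lambda N(y)+r\tau_jE(z)\le rK_{\tau_j}(x)+(\Lambda-r)P_j(x).$$

Thus the seminorms $V_j=36^{-j}K_{\tau_j}$ satisfy

$$\mathcal TV_j\le rV_j+(\Lambda-r)\sum_{i<j}V_i.$$

Set $\omega=1+1/u$ and $V=36^{d+1}\sum_{j=1}^d\omega^{d-j}V_j$. Since $\sum_{j=i+1}^d\omega^{d-j}\le u\,\omega^{d-i}$, we obtain

$$\mathcal TV\le\big(r+u(\Lambda-r)\big)V.$$

Moreover,

$$N\le P_{d+1}\le V\le2\cdot36^d(2/u)^{d-1}N\le72^nu^{1-n}N.$$

Iterating the bound on $\mathcal TV$ proves the lemma. □

### A.4 The extrapolation inequality

*Proof of Theorem 2.* Multiply all matrices by $\theta<1$ and let $\theta\uparrow1$ at the end. Since $e_t$ scales by $\theta^t$, this reduces the proof to the case $\rho<1$. By (10), there is then a norm $E$ with $\mathcal TE\le E$.

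Let $h=\lfloor L/n\rfloor$, so $h\ge L/(2n)$. Write $T=i+jh$ with $0\le i<h$. Apply Lemma 10 to the operator $\mathcal T^h$ and the seminorm $e_i$. Since $i+(n-1)h<L$, it gives a seminorm $N$ with

$$e_i\le N\le2^n\max_{t<L}e_t,\qquad\mathcal T^hN\le36N.$$

Apply Lemma 11 to $\mathcal T^h$ with $\Lambda=36$, $r=1$ and $u=L/(70T)$. Because $j\le2nT/L$, we have $(1+35u)^j\le e^n$. Hence

$$e_T\le\mathcal T^{jh}N\le72^n(70T/L)^{n-1}e^n\,2^n\max_{t<L}e_t.$$

Finally, $144\cdot70\,e<C_0$. □

### A.5 From refreshed to persistent execution

*Proof of Lemma 1.* For $j\ge1$, define the defect

$$d_j=z^{((j-1)b)}_{jb}-\varphi_{jb}.$$

It depends only on the first $jb$ tokens. Two runs on the same tokens have the same offsets, so for $t\ge jb$,

$$\widehat y^{((j-1)b)}_t-\widehat y^{(jb)}_t=JM_{jb:t}\,d_j. \tag{13}$$

At times $jb\le t<jb+L$, both runs are at most $b+L-1\le W$ steps old. Comparing each with $y_t$ gives

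$$\|S_L(d_j)\|_p=\Big\|\max_{i<L}|JM_{jb:jb+i}\,d_j|\Big\|_p\le2\delta_W.$$

The equality holds because the later tokens are independent of $d_j$, or freely chosen when $p=\infty$. For the same reason, for every $t\ge jb$,

$$\|JM_{jb:t}\,d_j\|_p=\|e_{t-jb}(d_j)\|_p\le2G(t-jb)\,\delta_W.$$

Let $\ell=\lfloor t/b\rfloor$. Summing (13) over $1\le j\le\ell$ gives $\widehat y^{(0)}_t-\widehat y^{(\ell b)}_t$. Since $t-\ell b<b\le W$, we also have $\|y_t-\widehat y^{(\ell b)}_t\|_p\le\delta_W$. The triangle inequality gives (4). □

*Proof of Theorem 3.* Take $b=\lfloor W/k\rfloor$ and $L=W-b+1$. Then $b\ge W/(2k)$ and $L\ge k$. If $k\ge2$, then also $L\ge W/2$. Since $\max_{i<L}e_i\le S_L$, Theorem 2 allows

$$G(t)=C_0^k(2T/W)^{k-1}\qquad(t\le T).$$

The sum in (4) has at most $2kT/W$ terms. Using $1+2k\le3^k$, we get

$$\mathcal R_T\le\big(1+2k(2C_0T/W)^k\big)\delta_W\le(6C_0T/W)^k\delta_W.$$

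For (7), put $X=W(\varepsilon/\delta)^{1/k}/C$. Since $\mathcal R_W\le\delta_W\le\varepsilon$, we have $H_\varepsilon\ge W$. This suffices if $X<W$. Otherwise (6) at $T=\lfloor X\rfloor$ gives $H_\varepsilon\ge\lfloor X\rfloor\ge X/2$. □

**Two schedules.** The proof of Lemma 1 uses only windows that start at multiples of $b$. For even $W\ge2k$, take $b=L=W/2$. The same estimates then apply.

**Token-dependent readouts.** The proof of Theorem 2 applies to any seminorm $f$. Take $f(x)=\|J_{a_1}M_{a_1}x\|_p$, which measures the next output. For $t>jb$, the contribution of $d_j$ has size $\|\mathcal T^{t-jb-1}f(d_j)\|_p$. If $b+L\le W$, then $\|\max_{i<L}\mathcal T^if(d_j)\|_p\le2\delta_W$. Telescope up to $\ell=\lfloor(t-1)/b\rfloor$, and choose $b,L$ as in the proof of Theorem 3 with $W-1$ in place of $W$.

**Exponential growth.** If $\rho>1$, apply Theorem 2 to $M_a/\rho$. This multiplies $G(t)$ by at most $\rho^T$ for $t\le T$.

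### A.6 Fading subspaces

*Proof of Theorem 5.* Set

$$b=L=\lfloor W/2\rfloor,\qquad h=\lfloor L/4\rfloor,\qquad\kappa=20(m+1)/L.$$

Since $m+1\le k$, a sufficiently large universal $C_1$ ensures

$$h\ge1,\qquad\kappa\le1-\gamma,\qquad432^k\,e^{-(1-\gamma)h/2}\le1/4. \tag{14}$$

In particular, $e^\kappa\le1+2\kappa$. Define

$$N(x)=\Big\|\sup_{i\ge0}e^{-\kappa i}|JM_{0:i}x|\Big\|_p.$$

This seminorm is finite, because it is at most $\sum_ie^{-\kappa i}e_i$ and $\rho\le1$. Restricting the supremum to $i\ge t$ gives exactly $e^{-\kappa t}\mathcal T^tN$. Hence

$$e_0\le N,\qquad\mathcal TN\le e^\kappa N,\qquad N\le S_L+e^{-\kappa L}\mathcal T^LN. \tag{15}$$

*The fading part.* Apply Lemma 11 on $F$ with $\Lambda=e^\kappa$, $r=\gamma$ and $u=1/6$. We have $\Lambda-\gamma\le3(1-\gamma)$, so $r+u(\Lambda-r)\le1-(1-\gamma)/2$. By (14), $\mathcal T^hN\le N/4$ on $F$.

Let $q(x)=\min_{v\in F}N(x-v)$. A minimizing $v$ satisfies $N(v)\le2N(x)$. Splitting $x=v+(x-v)$ gives

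$$\mathcal T^hN\le\tfrac12N+e^{\kappa h}q. \tag{16}$$

*The retained part.* The function $q$ is a seminorm on $\mathbb R^k/F$. Invariance of $F$ gives $\mathcal Tq\le e^\kappa q$, and the quotient family has growth rate at most one.

Suppose $m\ge1$. Apply Lemma 11 on the quotient with $r=1$ and $u=(1+80t/L)^{-1}$. Since $u(e^\kappa-1)t\le\kappa L/40\le m$,

$$\mathcal T^tq\le g(t)\,q,\qquad g(t)=(72e)^m(1+80t/L)^{m-1}.$$

If $m=0$, then $q=0$ and we put $g=0$. In both cases $g$ is nondecreasing. Since $72\cdot81\,e<e^{10}$,

$$g(t)\le e^{10m}(t/L)^{m-1}\qquad(t\ge L). \tag{17}$$

*Combining the parts.* Write $t=jh+i$ with $0\le i<h$. Iterating (16) and using $q\le N$ gives

$$\mathcal T^{jh}N\le\big(2^{-j}+2e^{\kappa h}g(t)\big)N.$$

The remaining $i$ steps cost a factor of at most $e^{\kappa h}$. As $2\kappa h\le10(m+1)$,

$$\mathcal T^tN\le e^{10(m+1)}\big(2^{-\lfloor t/h\rfloor}+2g(t)\big)N. \tag{18}$$

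At $t=L$, (17) and (18) give $e^{-\kappa L}\mathcal T^LN\le3e^{-10}N\le N/2$. By (15), $N\le2S_L$. Lemma 1 therefore applies with

$$G(t)=2e^{10(m+1)}\big(2^{-\lfloor t/h\rfloor}+2g(t)\big).$$

Since $b\ge h$, the integers $\lfloor(t-jb)/h\rfloor$ in (4) are distinct. The corresponding powers of $1/2$ sum to at most two. The sum in (4) has at most $T/L$ terms, and $L\ge W/3$. Using (17), we conclude that

$$\mathcal R_T\le\big(1+16e^{20m+10}(3T/W)^m\big)\delta_W.$$

Increasing $C_1$ gives (9). □

### A.7 Protocols and length generalization

*Proof of Corollary 6.* Use one copy of $\mathbb R^k$ for each vertex. For each edge $(v,a,v')$ with $v$ reachable, define a matrix that maps block $v$ to block $v'$ by $M_a$ and annihilates the other blocks. Products are zero unless their edges form a path, so this family on $\mathbb R^{k\nu}$ has growth rate at most one. Read out with $(J\ \cdots\ J)$. For a vector supported on block $v$, the quantity $e_t$ is its largest output along paths of length $t$ from $v$, or zero if there are none.

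Fix a legal path, and place each defect $d_j$ in the block of the vertex reached at time $jb$. Every path from that vertex is a legal continuation, so $S_L(d_j)\le2\delta_W$. The proofs in A.5 now apply with dimension $k\nu$. □

*Proof of Corollary 7.* Join the two states and append a constant coordinate. This gives a linear recurrence of dimension $n+k+1$ whose readout is the output difference. In a product of $t$ matrices, the offset column is a sum of $t$ shorter products applied to bounded vectors. The joint growth rate is therefore at most one. Apply Theorem 2 with $L+1$ in place of $L$.

For sharpness, take the divided difference of $\theta\mapsto\theta^t$ at the point $1$ and at $n+k$ distinct points of $(0,1)$. It is a constant plus $n+k$ exponentials, hence a difference of two diagonal recurrences of the stated dimensions. As the points approach $1$, it converges to $\binom t{n+k}$. The limiting ratio $\mathcal R_T/\mathcal R_L$ is at least $(T/L)^{n+k}$. □

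### A.8 The examples

*Proof of Proposition 4.* After any restart, the difference between model and circuit obeys (8), with source one and all other coordinates initially zero. By induction, its $i$th coordinate after $t$ steps is $\Pr[\operatorname{Bin}(t,\eta)\ge i]$. Put $B(t)=\Pr[\operatorname{Bin}(t,\eta)\ge k]$. Then

$$\mathcal R_T=\lambda B(T),\qquad\delta_W=\lambda B(W),\qquad\mathcal R_\infty=\lambda.$$

Part 1 follows from $B(W)=0$ for $W<k$. Part 2 follows from $B(t)\sim\binom tk\eta^k$ as $\eta\to0$. The union bound $B(W)\le\binom Wk\eta^k\le(e\eta W/k)^k$ gives part 4.

For part 3, take $\lambda=3\varepsilon$ and $\eta=\frac{k}{eW}\big(\frac{\delta}{3\varepsilon}\big)^{1/k}$. Then $\delta_W\le\delta$. Every median of $\operatorname{Bin}(t,\eta)$ is at least $\lfloor t\eta\rfloor$ (Kaas & Buhrman, 1980). At $t=\lceil k/\eta\rceil$ we thus have $B(t)\ge1/2$ and $\mathcal R_t>\varepsilon$. Hence

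$$H_\varepsilon<k/\eta\le3eW(\varepsilon/\delta)^{1/k}\le9W(\varepsilon/\delta)^{1/k}.\qquad□$$

*Proof of Proposition 8.* In each example the retained units start at zero, and the circuit sets omitted units to zero.

1. An omitted cyclic clock sets the first retained unit to one at times $W,2W,\dots$ and to zero otherwise. The second retained unit copies the first with a delay of one step and is the output. A restart at a multiple of $W$ supplies the pulse, so every tested output is correct. The persistent circuit always outputs zero, while the model outputs one at time $W+1$.

2. Let $x^+=x+1-v$ with an omitted unit $v\equiv1$, and read out $\max(0,x-W)$. The model stays at zero, while the circuit counts upward. Every window of length $W$ is exact, but the persistent error at time $W+1$ is one.

3. Use a retained register, a retained output unit, and an omitted constant one. WRITE copies the constant into the register, WAIT changes nothing, and READ copies the register to the output. Allow only prefixes of the word consisting of WRITE, then $W$ WAITs, then READ. The window starting at zero ends before READ, and every later window receives the correct register. The persistent error at time $W+2$ is one. □

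## B Related work

**Circuit tests and compounding error.** The distinction between refreshed and persistent circuits, the risk $\mathcal R_T$, and the validity horizon come from Anonymous (2027). They parallel prediction and simulation error in system identification (Ljung, 1999). Venkatraman et al. (2015) and Hong (2026) bound rollout error from one-step state error. Chung et al. (2026) estimate failure times of affine state trackers from linearly accumulating drift. The telescoping in Lemma 1 is the standard passage from local to global error in numerical analysis (Hairer et al., 1993). Here the local defects need not be small, and only their short-term outputs are controlled.

**Extrapolation.** For one token, Theorem 2 is a discrete form of Turán's lemma, which follows from polynomial interpolation (Turán, 1984). Nazarov (1993) extended the continuous inequality to measurable test sets, and Friedland (2026) gives a recent proof. Lemma 10 is a quantitative counterpart of the dimension argument used for automaton equivalence (Schützenberger, 1961; Tzeng, 1992). Its use of successive residuals resembles Arnoldi iteration. Work on length generalization includes time-invariant linear recurrences (Cohen-Karlik et al., 2023), exact identification from short inputs (Chen et al., 2025), and transformers (Henry et al., 2026).

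**Matrix products.** Bochi (2003) and Breuillard (2021) bound products in terms of the joint spectral radius and the one-step norm. Epperlein & Wirth (2025, Conjecture L3) conjectured that, when $\rho=1$, products of $t$ matrices of size $n$ and norm at most $\Lambda$ have norm at most $\Theta_n(\Lambda t)^{n-1}$. Colbrook & Stepaniants (2026, Theorem 2.1) prove such a uniform product bound. We therefore do not claim the exponent in Lemma 11 as new. Our proof of that lemma uses Peetre's $K$-functional (Bergh & Löfström, 1976) and the classical diagonal-dominance criterion. Lemma 10 is the step that makes a product bound applicable when only the outputs of short words are known.
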